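\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Solution to a Tropical Optimisation Problem with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of minimising $\bm{x}^{-}\bm{A}\bm{x}$ subject to $\bm{C}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}$ over a linearly ordered radicable idempotent semifield. A theorem of Krivulin gives the minimum and all solutions in closed form. We prove this theorem from the definitions in three short steps, which use only the monotonicity of multiplication and one application of the pigeonhole principle. The proof needs no spectral theory, no normal form of a matrix, no solvability criterion for linear inequalities, and no identities for the Kleene star or for traces of powers. It also works under a weaker hypothesis on $\bm{A}$. The solution of the linear inequality and the extremal property of the spectral radius, on which the original proof is built, follow as particular cases. A numerical example is included.
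\end{abstract}

\section{Introduction}

Tropical (idempotent) mathematics studies algebraic systems in which addition is idempotent. It has been tied to scheduling and network problems since early papers such as \cite{CG62,Carre71}, and accounts of the theory can be found in \cite{CG79,BCOQ92,Butkovic10}. Some optimisation problems written in its language can be solved completely, with formulas for both the optimal value and the set of optimal points.

One such problem is to minimise the function $\bm{x}^{-}\bm{A}\bm{x}$ under linear inequality constraints. It was solved for arbitrary matrices by Krivulin \cite[Theorem~3]{K15a}. In that work and its successors, the unknown minimum is treated as a parameter of a linear inequality. The inequality is solved in general, and its solvability condition is then expanded and solved for the parameter.

In this paper, we show that this machinery can be dispensed with. The formula for the minimum involves certain products of the two given matrices, and we work with these products one at a time. Applying a product to a feasible vector proves that the formula is a lower bound. Deleting a closed segment from a product of matrix entries proves that the bound is attained. The description of all solutions then takes a few lines. The theorem is Krivulin's, and the elementary devices we use are classical. Our contribution is a direct proof which combines them without any intermediate theory.

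The paper is organised as follows. Section~\ref{S-TOP} reviews the known proofs and gives the sources of the ideas used here. Section~\ref{S-PD} fixes the notation. Section~\ref{S-COP} contains the theorem and its proof, followed by particular cases and an example.

\section{Tropical optimisation problems}\label{S-TOP}

The notation in this overview is explained in the next section. None of the results mentioned here is assumed in our proof.

\subsection{Algebraic solutions}

Without constraints, the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ is the spectral radius of $\bm{A}$. This extremal property goes back to Cuninghame-Green \cite{CG62,CG79}. The constraint $\bm{C}\bm{x}\leq\bm{x}$ was added in \cite{K12}, with one of the matrices assumed irreducible. The paper \cite{K15a} removed this assumption and added the bound $\bm{g}\leq\bm{x}$. Further constraints and objective functions are treated in \cite{K14,K15b,PSW}.

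The proof in \cite{K15a} passes from irreducible to arbitrary matrices through the block-triangular normal form and an identity for the star of a sum. This part can be shortened with \cite[Lemma~2]{K15b}, which solves $\bm{S}\bm{x}\leq\bm{x}$ directly when $\Tr(\bm{S})\leq\mathbb{1}$. The resulting proof is the simplest we know in the literature, and it still rests on four ingredients:
\begin{enumerate}
\item the extremal property of the spectral radius, which ensures that the parameter is invertible, and is proved in \cite[Lemma~4]{K15b} using eigenvectors and the normal form;
\item the Carr\'e inequality \cite{Carre71}, which says that $\bm{S}^{k}\leq\bm{S}^{\ast}$ for all $k\geq0$ if $\Tr(\bm{S})\leq\mathbb{1}$, and is quoted without proof;
\item the criterion that $\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{S})\leq\mathbb{1}$;
\item a binomial identity for traces \cite[Lemma~1]{K12}, by which this criterion is turned into a triple sum, rearranged, and solved for the parameter.
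\end{enumerate}

\subsection{Solutions based on graphs}

Over the real numbers, the constraints say that $\bm{x}$ is a potential on a weighted digraph, and the minimum is an optimal cycle ratio. Potentials and cycle ratios are classical subjects \cite{Gallai58,DBR67,Reiter68}. A more general parametric problem is solved by Zorzenon, Komenda and Raisch \cite{ZKR22}, who interpret products of several matrices as labelled paths and build on the known criterion for a potential to exist. To obtain the theorem of \cite{K15a} along these lines, one must also pass from cycles to the trace formula and describe all optimal vectors.

We borrow the following ideas. Step~1 of our proof is a matrix form of the usual summation of potential inequalities around a cycle. Step~2 merges the deletion of a cycle from a walk, which is the standard argument for the Carr\'e inequality, with the cyclic shift of factors used in \cite[Lemma~1]{K12}. Step~3 uses the matrix $\theta^{-1}\bm{A}\oplus\bm{C}$ of \cite{K12,K15a} and the familiar argument found, for instance, in \cite[Lemma~2]{K15b}.

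\section{Preliminary definitions}\label{S-PD}

We keep the setting and notation of \cite{K15a}.

\subsection{Idempotent semifield}

Let $\mathbb{X}$ be a commutative semiring with addition $\oplus$, zero $\mathbb{0}$ and identity $\mathbb{1}$, in which $a\oplus a=a$ for all $a$ and every nonzero element has a multiplicative inverse. We write $a\leq b$ when $a\oplus b=b$. Both operations are monotone, and a finite sum is the least upper bound of its terms.

We assume that the order is linear and that $\mathbb{X}$ is radicable, that is, every $a$ has a root $a^{1/k}$ for each integer $k\geq1$. Since $a<b$ implies $a^{k}<b^{k}$, the inequalities $a^{1/k}\leq b$ and $a\leq b^{k}$ are equivalent. The standard example is $\mathbb{R}_{\max,+}$, the set $\mathbb{R}\cup\{-\infty\}$ with maximum as addition and the ordinary sum as multiplication.

\subsection{Vector and matrix algebra}

Matrices and vectors over $\mathbb{X}$ are added and multiplied by the usual rules and compared entrywise. These operations are monotone. The identity matrix is $\bm{I}$, and the zeroth power of any square matrix is $\bm{I}$. For $\bm{M}=(m_{ij})\in\mathbb{X}^{n\times n}$, we put
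$$
\tr\bm{M}=\bigoplus_{i=1}^{n}m_{ii},
\qquad
\Tr(\bm{M})=\bigoplus_{k=1}^{n}\tr\bm{M}^{k},
\qquad
\bm{M}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{M}^{k}.
$$

The spectral radius of $\bm{M}$ is the scalar
$$
\rho(\bm{M})=\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{M}^{k}).
$$
This is the expression by which it is evaluated in \cite{K15a}. Its interpretation as the greatest eigenvalue will not be needed.

A column vector $\bm{x}=(x_{i})$ is regular if all $x_{i}$ are nonzero. In that case, $\bm{x}^{-}$ is the row vector with entries $x_{i}^{-1}$, and $\bm{x}^{-}\bm{M}\bm{x}$ is the sum of all $x_{i}^{-1}m_{ij}x_{j}$. Comparing these terms with a scalar $t$, and noting that those with $i=j$ equal $m_{ii}$, we see that
\begin{equation}\label{E-basic}
\bm{x}^{-}\bm{M}\bm{x}\leq t
\quad\Longleftrightarrow\quad
\bm{M}\bm{x}\leq t\bm{x}
\quad\Longrightarrow\quad
\tr\bm{M}\leq t.
\end{equation}

\section{A constrained optimisation problem}\label{S-COP}

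\subsection{A project scheduling problem}

We recall the motivation given in \cite{K15a}. Suppose that activity $i$ of a project starts at time $x_{i}$ and ends at time $\max_{j}(a_{ij}+x_{j})$. It may start no earlier than the date $g_{i}$, and no earlier than $c_{ij}$ time units after activity $j$ starts. We wish to make the longest time between the start and the end of an activity as short as possible. In $\mathbb{R}_{\max,+}$, this time is $\bm{x}^{-}\bm{A}\bm{x}$, and the restrictions read $\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{x}$.

\subsection{A general representation}

Let $\bm{A}=(a_{ij})$ and $\bm{C}=(c_{ij})$ be in $\mathbb{X}^{n\times n}$, and let $\bm{g}\in\mathbb{X}^{n}$. We seek all regular vectors $\bm{x}$ that solve the problem
\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}\leq\bm{x},\quad\bm{g}\leq\bm{x}.
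\end{aligned}
\end{equation}
A regular vector that satisfies the constraints is called feasible.

By a \emph{word} we mean a product of at most $n$ factors, each of which is $\bm{A}$ or $\bm{C}$, that begins with $\bm{A}$. Its \emph{degree} is the number of factors $\bm{A}$. Thus the words of degree $k$ are the products $\bm{A}\bm{C}^{i_{1}}\cdots\bm{A}\bm{C}^{i_{k}}$ with non-negative exponents such that $i_{1}+\cdots+i_{k}\leq n-k$.

\subsection{The main result}

\begin{theorem}\label{T-main}
Let $\Tr(\bm{C})\leq\mathbb{1}$, put $\lambda=\rho(\bm{A})$, and define
\begin{equation}\label{E-theta}
\theta
=
\lambda\oplus
\bigoplus_{k=1}^{n-1}\ \bigoplus_{1\leq i_{1}+\cdots+i_{k}\leq n-k}
\tr^{1/k}(\bm{A}\bm{C}^{i_{1}}\cdots\bm{A}\bm{C}^{i_{k}}).
\end{equation}
Suppose that $\theta>\mathbb{0}$, as is the case whenever $\lambda>\mathbb{0}$. Then the minimum in \eqref{P-main} exists and equals $\theta$, and the regular solutions are exactly the vectors
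\begin{equation}\label{E-sol}
\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}\bm{u},
\qquad
\bm{u}\geq\bm{g},
\quad
\bm{u}\ \text{regular}.
\end{equation}
\end{theorem}

\begin{proof}
The term $\lambda$ in \eqref{E-theta} accounts for the words $\bm{A},\ldots,\bm{A}^{n}$, and the double sum for all other words. Hence $\theta$ is the least scalar $t$ such that
\begin{equation}\label{I-words}
\tr\bm{W}\leq t^{k}
\quad\text{for every word $\bm{W}$, where $k$ is its degree.}
\end{equation}
Put $\bm{S}=\theta^{-1}\bm{A}\oplus\bm{C}$.

\medskip\noindent
\emph{Step 1: every feasible $\bm{x}$ has $\bm{x}^{-}\bm{A}\bm{x}\geq\theta$.}
With $t=\bm{x}^{-}\bm{A}\bm{x}$, we have $\bm{A}\bm{x}\leq t\bm{x}$ and $\bm{C}\bm{x}\leq\bm{x}$. Applying the factors of a word $\bm{W}$ of degree $k$ to $\bm{x}$ one by one gives $\bm{W}\bm{x}\leq t^{k}\bm{x}$, and so $\tr\bm{W}\leq t^{k}$ by \eqref{E-basic}. Thus $t$ satisfies \eqref{I-words}, and $t\geq\theta$.

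\medskip\noindent
\emph{Step 2: $\bm{S}^{n}\leq\bm{S}^{\ast}$.}
The $(i,j)$ entry of $\bm{S}^{m}$ is the sum of all products $f_{1}\cdots f_{m}$ in which $f_{r}$ is $\theta^{-1}a_{j_{r-1}j_{r}}$ or $c_{j_{r-1}j_{r}}$, for indices $i=j_{0},j_{1},\ldots,j_{m}=j$. Take such a product with $m=n$. Two of its $n+1$ indices coincide, say $j_{p}=j_{q}$ with $p<q$. Consider the closed segment $z=f_{p+1}\cdots f_{q}$.

If all its factors come from $\bm{C}$, then $z\leq\tr\bm{C}^{q-p}\leq\mathbb{1}$. If $k\geq1$ of them come from $\bm{A}$, read the segment cyclically, starting at one of these. This exhibits $\theta^{k}z$ as a term of a diagonal entry of a word $\bm{W}$ of degree $k$, so $z\leq\theta^{-k}\tr\bm{W}\leq\mathbb{1}$ by \eqref{I-words}. In either case, deleting the segment does not decrease the product. What remains is a term of the $(i,j)$ entry of $\bm{S}^{n-(q-p)}$, and $\bm{S}^{n-(q-p)}\leq\bm{S}^{\ast}$. (If nothing remains, then $i=j$, and the empty product $\mathbb{1}$ is that entry of $\bm{I}$.)

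\medskip\noindent
\emph{Step 3: the solutions.}
By \eqref{E-basic}, a regular $\bm{x}$ is feasible with $\bm{x}^{-}\bm{A}\bm{x}\leq\theta$ if and only if $\bm{S}\bm{x}\leq\bm{x}$ and $\bm{x}\geq\bm{g}$. Any regular $\bm{u}\geq\bm{g}$ yields such a vector $\bm{x}=\bm{S}^{\ast}\bm{u}$, because $\bm{x}\geq\bm{u}$ and, by Step~2,
$$
\bm{S}\bm{x}=(\bm{S}\oplus\cdots\oplus\bm{S}^{n})\bm{u}\leq\bm{S}^{\ast}\bm{u}=\bm{x}.
$$
A regular $\bm{u}\geq\bm{g}$ exists (take $u_{i}=g_{i}\oplus\mathbb{1}$), so by Step~1 the minimum is $\theta$, and all vectors \eqref{E-sol} attain it. Conversely, an optimal $\bm{x}$ satisfies $\bm{x}\geq\bm{S}\bm{x}\geq\bm{S}^{2}\bm{x}\geq\cdots$. Hence $\bm{x}=\bm{S}^{\ast}\bm{x}$, which is \eqref{E-sol} with $\bm{u}=\bm{x}$.
\end{proof}

For $\lambda>\mathbb{0}$, this is \cite[Theorem~3]{K15a}. (The sign after $\lambda$ in \eqref{E-theta} appears as $+$ in the arXiv version of that statement; the proof there shows that $\oplus$ is meant.)

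Note that none of the four ingredients listed in Section~\ref{S-TOP} has been invoked. Since $\theta$ is defined by a formula, and not as an unknown minimum, no preliminary bound is needed to invert it. Step~1 obtains optimality directly from a feasible vector, so we never ask for which parameters an inequality is solvable. In Step~2, the traces of words bound the deleted segment directly, so $\Tr(\bm{S})$ is never formed or expanded.

The one combinatorial argument that remains is the deletion in Step~2. Some such argument is to be expected, because the theorem itself implies the Carr\'e inequality, as we show after Corollary~\ref{C-ineq}.

\subsection{Particular cases}

We first recover the two results that serve as prerequisites in \cite{K15a}. When $\bm{C}=\mathbb{0}$, the double sum in \eqref{E-theta} vanishes, and we obtain the following statement. For $\bm{g}=\mathbb{0}$, it is the extremal property of the spectral radius.

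\begin{corollary}\label{C-rho}
If $\lambda=\rho(\bm{A})>\mathbb{0}$, then the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over regular $\bm{x}\geq\bm{g}$ is $\lambda$. It is attained exactly at the vectors $(\lambda^{-1}\bm{A})^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{g}$.
\end{corollary}

The choice $\bm{A}=\bm{I}$ gives \cite[Theorem~2]{K15a}.

\begin{corollary}\label{C-ineq}
The inequality $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{C})\leq\mathbb{1}$. In that case, its regular solutions are the vectors $\bm{C}^{\ast}\bm{u}$ with regular $\bm{u}\geq\bm{g}$.
\end{corollary}

\begin{proof}
A regular solution satisfies $\bm{C}^{k}\bm{x}\leq\bm{x}$ for all $k$, so $\Tr(\bm{C})\leq\mathbb{1}$ by \eqref{E-basic}. Conversely, apply Theorem~\ref{T-main} with $\bm{A}=\bm{I}$, for which $\lambda=\mathbb{1}$. The objective function is identically $\mathbb{1}$, so $\theta=\mathbb{1}$ and every feasible vector is optimal. Finally, $(\bm{I}\oplus\bm{C})^{\ast}=\bm{C}^{\ast}$.
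\end{proof}

In particular, if $\Tr(\bm{C})\leq\mathbb{1}$, then $\bm{C}\bm{C}^{\ast}\bm{u}\leq\bm{C}^{\ast}\bm{u}$ for all regular $\bm{u}$. In $\mathbb{R}_{\max,+}$, we may let all entries of $\bm{u}$ but one tend to $-\infty$. This gives $\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast}$, and hence the Carr\'e inequality.

The same reasoning as in Step~1 leads to a compact expression for the minimum. Over $\mathbb{R}_{\max,+}$, an expression of this kind follows from \cite[Algorithm~1]{ZKR22}.

\begin{corollary}\label{C-compact}
Under the hypotheses of Theorem~\ref{T-main}, $\theta=\rho(\bm{A}\bm{C}^{\ast})$.
\end{corollary}

\begin{proof}
A word of degree $k$ is at most $(\bm{A}\bm{C}^{\ast})^{k}$, whence $\theta\leq\rho(\bm{A}\bm{C}^{\ast})$. An optimal $\bm{x}$ satisfies $\bm{C}^{\ast}\bm{x}=\bm{x}$ and $\bm{A}\bm{x}\leq\theta\bm{x}$, so $(\bm{A}\bm{C}^{\ast})^{k}\bm{x}\leq\theta^{k}\bm{x}$ for all $k$. Now \eqref{E-basic} gives $\rho(\bm{A}\bm{C}^{\ast})\leq\theta$.
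\end{proof}

\subsection{An illustrative example}

The hypothesis $\theta>\mathbb{0}$ is strictly weaker than $\lambda>\mathbb{0}$. In $\mathbb{R}_{\max,+}$, let
$$
\bm{A}=\begin{pmatrix}-\infty&3\\-\infty&-\infty\end{pmatrix},
\qquad
\bm{C}=\begin{pmatrix}-\infty&-\infty\\-1&-\infty\end{pmatrix},
\qquad
\bm{g}=\begin{pmatrix}0\\0\end{pmatrix}.
$$
Here $\Tr(\bm{C})=\mathbb{0}$. The words are $\bm{A}$, $\bm{A}^{2}$ and $\bm{A}\bm{C}$, with traces $-\infty$, $-\infty$ and $2$. Therefore $\lambda=\mathbb{0}$, whereas
$$
\theta=2,
\qquad
(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

In ordinary notation, \eqref{E-sol} becomes $x_{1}=v+1$ and $x_{2}=v$, where $v=\max(u_{1}-1,u_{2})$ ranges over all $v\geq0$. This is easily checked, since the problem is to minimise $3+x_{2}-x_{1}$ subject to $x_{2}\geq x_{1}-1$ and $x_{1},x_{2}\geq0$.

\section{Conclusions}

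We have given a self-contained proof of Krivulin's solution to problem \eqref{P-main}, for arbitrary matrices over any linearly ordered radicable idempotent semifield. The same bounds \eqref{I-words} on the traces of words are necessary for a value $t$ to be reached and sufficient for the star of $t^{-1}\bm{A}\oplus\bm{C}$ to generate vectors that reach it. The general results used in the original proof become corollaries. A natural next step is to examine how far this argument shortens the solutions of the extended problems in \cite{K14,K15b}.

\end{document}
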